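# Lags Times Basis Size: Sharp Overfitting Bounds for Hierarchically Regularized Least-Squares Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

HiReD (Paria et al., 2021) forecasts a hierarchy of time series by adding a shared autoregressive filter to a basis expansion with hierarchically regularized weights. Its error guarantee, $O(\sigma^2K/T)$ for $K$ basis functions and $T$ time steps, is proved with the filter removed. We determine how far it extends when a filter with $H$ lags is restored. We study near-minimizers of the one-step squared-loss objective on a two-level hierarchy with Gaussian white noise and $L\gtrsim T^3/K^2$ leaves.

For a filter that is constant in time, the rate survives when $KH=O(T)$. When $K,H=o(T)$ and $KH/T\to\infty$, the worst-case excess risk is

$$\sigma^2\,\frac KT\,\exp\Big((\pi+o(1))\frac{KH}{T}\Big).$$

It is attained by a known Fourier basis without regularization, whatever the signal. It is also attained by a learned basis on pure noise, whatever the regularization weight. With a known Fourier basis and the prescribed weight, the risk can stay above $\sigma^2/100$ while $K/T\to0$. With an unrestricted time-varying filter, a learned basis and $K(H+1)<T$, the excess risk on pure noise grows at least like $L^{H/2}$.

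## 1 Introduction

A model for many related time series must decide which parameters to share. HiReD (Paria et al., 2021) shares an autoregressive filter with $H$ lags and a set of $K$ basis series. Each node of the hierarchy keeps a $K$-dimensional embedding, which a penalty pulls toward the embeddings of its ancestors.

Theorem 1 of that paper analyzes the basis component alone, with a known basis and a root with $L$ children. The leaf error is at most $\sigma^2K/T$ without the penalty. With the penalty it is at most $9\sigma^2K/T$, and it improves by a factor of order $L$ when the leaves are nearly identical.

Restoring the filter looks harmless. The filter is shared by all leaves, so with many leaves its sampling error is negligible, and each leaf still has only $K$ parameters. However, an embedding is fitted to the whole training series. It therefore carries information about future noise, which the filter can learn to extract.

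**Problem Statement:** How large is the error when the filter and the embeddings are trained together, and when does hierarchical regularization control it?

We answer this for the one-step squared loss in the two-level Gaussian model of Paria et al., with many leaves.

First, for a constant filter, the controlling quantity is the product $KH$. We prove an upper bound for every basis and signal, and a lower bound with the same exponent $\pi KH/T$ when $K,H=o(T)$ and $KH\gg T$. For example, train a learned basis on pure noise with $K=H=\lfloor T^{3/5}\rfloor$. The training objective converges to $\sigma^2$, as it would for the true model. The excess risk is $\sigma^2\exp((\pi+o(1))T^{1/5})$, for every regularization weight.

Second, fixing the basis does not restore the guarantee. We give an instance with a known Fourier basis and the weight prescribed by Paria et al. whose excess risk does not tend to zero.

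Third, when the filter varies freely in time and the basis is learned, each embedding coordinate can absorb $H+1$ observations of pure noise. The risk then diverges as leaves are added.

These are lower bounds for this training objective. They are not minimax bounds, since deleting the filter recovers the original rate.

## 2 Related Work on Autoregression with Fitted Effects

The mechanism is the bias of Nickell (1981) in dynamic panels. It has been studied with incidental trends (Phillips & Sul, 2007), with a growing number of lags and one effect per series (Lee et al., 2018), and with a fixed number of learned factors (Moon & Weidner, 2015; 2017). Freeman & Weidner (2021) let the number of factors grow, and their dynamic simulations show the bias growing with it.

The closest result we know is by Mikusheva & Sølvsten (2023). With $K$ autocorrelated controls and feedback over finitely many periods, they find a least-squares bias of order $K/T$, and inconsistency when $K$ is proportional to $T$. We let $K$ and $H$ grow together. The error then becomes exponentially large while $K/T\to0$, and we identify its worst-case exponent. We know of no earlier result of this kind. In deep forecasting, Butera et al. (2024) study the regularization of per-series embeddings empirically.

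Our proofs draw on classical prediction theory. Rosenblatt (1957) showed that a spectral gap makes finite prediction errors decay exponentially; see Babayan et al. (2020) for extensions. Barnett & Seth (2011) discuss the instability of autoregressions fitted to filtered data. Our Lemma 2 is a Remez-type inequality for rearrangements, proved by the classical methods of Lindelöf and Löwner. Its endpoint case $s=0$ is a slightly weaker form of the sharp inequality of Tikhonov & Yuditskii (2020). The test polynomials come from the Geronimus recursion (Simon, 2005). For time-varying filters we use the standard splitting of time into residue classes, and a degeneration of the kind familiar from border rank (Bini, 1980).

## 3 Problem Setting

**Data.** Leaf $n\in\{1,\dots,L\}$ is observed at times $t=1-H,\dots,T$:

$$y_n=B^*\theta_n^*+w_n,\qquad B^*\in\mathbb R^{(T+H)\times K}.$$

The noise entries are independent $\mathcal N(0,\sigma^2)$ variables. The root quantities $y_0,\theta_0^*,w_0$ are the means of the leaf quantities, and $\|\theta_n^*-\theta_0^*\|\le\beta$ for some $\beta>0$. *Pure noise* means that all $\theta_n^*$ vanish.

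**Model and Loss Function.** For $1\le t\le T$, the forecast is

$$\widehat y_{n,t}=\sum_{j=1}^H a_{t,j}\,y_{n,t-j}+\langle b_t,\theta_n\rangle .$$

Let $B\in\mathbb R^{T\times K}$ have rows $b_t$. Let $A\in\mathbb R^{T\times(T+H)}$ have entries $A_{t,t}=1$ and $A_{t,t-j}=-a_{t,j}$, with zeros elsewhere. The training objective is

$$J=\frac1{LT}\sum_{n=0}^L\|Ay_n-B\theta_n\|^2+\frac\lambda L\sum_{n=1}^L\|\theta_n-\theta_0\|^2. \tag{1}$$

With this normalization, $\lambda$ plays the role of $\lambda_E$ in Algorithm 2 of Paria et al. We distinguish the following cases.

- The filter is *constant* if $a_{t,j}=a_j$. It is *time-varying* if all $a_{t,j}$ are free.
- The basis is *known* if $B$ consists of the last $T$ rows of $B^*$. We then allow $0\le\lambda\le\sigma^2K/(T\beta^2)$, whose upper endpoint is the weight prescribed by Paria et al.
- The basis is *learned* if $B$ is free. We then allow every $\lambda\ge0$.

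Free values of $a_{t,j}$ and $b_t$ idealize the networks that produce them in HiReD.

**Standing Assumptions.** Throughout,

$$1\le H\le T,\qquad 1\le K\le T/4,\qquad L\ge10^9\,T^3/K^2. \tag{2}$$

The numerical constant is not optimized. We write

$$\kappa=K/T,\qquad \tau=KH/T,\qquad \eta=\sqrt{T/L}\le\kappa/30000,$$

and $C$ denotes an absolute constant that may change between occurrences.

The infimum of $J$ need not be attained. A *fit* is any admissible parameter value with $J\le(1+\eta)\inf J$. The proofs show that the infimum is positive in the settings of our theorems, so fits exist.

**Excess Risk.** Let $y_n'$ have the same mean as $y_n$ and fresh noise. Define

$$\mathcal E=\frac1{LT}\sum_{n=1}^L\mathbb E'\|Ay_n'-B\theta_n\|^2-\sigma^2
=\sigma^2\Big(\frac{\|A\|_F^2}T-1\Big)+\frac{\|D\|_F^2}{LT}, \tag{3}$$

where $D$ has columns $AB^*\theta_n^*-B\theta_n$ for $1\le n\le L$. With no filter and a known basis, this is the leaf average of the error $\|\theta_n-\theta_n^*\|_\Sigma^2$ bounded by Paria et al.

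All our lower bounds apply to the first term of (3). For a constant filter that term is $\sigma^2\sum_ja_j^2$. It is also incurred at every future time $t>T+H$, however the basis is extrapolated from the training data.

**Fourier Basis.** For $0<\epsilon\le1/4$, put $P=\lfloor(1+\epsilon)T\rfloor$ and $\omega_k=2\pi k/P$. Here $k$ runs from $-(K-1)/2$ to $(K-1)/2$ in unit steps. The basis $B^\epsilon$ has columns $\sqrt2\cos\omega_kt$ and $\sqrt2\sin\omega_kt$ for $k>0$, together with a column of ones if $K$ is odd. It equals the matrix $(e^{i\omega_kt})$ times a unitary matrix. Its restriction to $1\le t\le T$ has rank $K$ and squared operator norm at most $P$.

## 4 How the Embeddings Leak the Future

We describe the mechanisms informally before stating the results.

**Scale.** Replacing $(B,\theta)$ by $(xB,\theta/x)$ leaves all forecasts unchanged and divides the penalty by $x^2$. With a learned basis, $\inf J$ is therefore independent of $\lambda$.

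**Constant Filter.** Fitting the embeddings removes a fraction $\kappa$ of the noise spectrum from the training loss. The filter can amplify the removed frequencies at almost no cost, and doing so lets it shrink the others. On fresh data, the amplified frequencies are present again. A first-order calculation for a low-frequency basis suggests a bias of about $-K/T$ per coefficient, and hence a risk of order $HK^2/T^2$. This approximation fails once $KH\gg T$.

**Time-Varying Filter.** Take $K=1$ and a large number $x$. For $1\le t\le H+1$, set

$$\theta_n=\sum_{u=1}^{H+1}x^{-u}y_{n,u},\qquad b_t=x^t,\qquad a_{t,j}=-x^j\,\mathbf 1\{j<t\}.$$

Then $\widehat y_{n,t}=y_{n,t}+O(1/x)$ for any data. One number per series stores $H+1$ observations, and the filter reads them out in order. These embeddings are even exactly coherent.

## 5 Theoretical Limits of Hierarchical Regularization

Each theorem assumes (2) and holds for all fits simultaneously, on an event of probability at least $1-2e^{-T/2}$. The proofs are in Appendix A.

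**Theorem 1.** *Let the filter be constant.*

*(i) For every $B^*$ and $\theta^*$, with a known or learned basis and any allowed $\lambda$,*

$$\mathcal E\le C\sigma^2\,\frac KT\Big(1+\frac{KH}T\Big)^2\exp\Big(2H\tan\frac{\pi K}{2T}\Big).$$

*(ii) Let $T\to\infty$ with $K/T\to0$, $H/T\to0$ and $KH/T\to\infty$. Suppose that one of the following holds:*

- *(a) the basis is learned, the data are pure noise, and $\lambda\ge0$ is arbitrary;*
- *(b) the basis is known and equals $B^\epsilon$ with $\epsilon=\max\{(H/T)^{1/4},\tau^{-1/2}\}$, the weight $\lambda$ is zero, and $\theta^*$ is arbitrary.*

*Then*

$$\mathcal E=\sigma^2\,\frac KT\exp\Big((\pi+o(1))\frac{KH}T\Big),\qquad
J=\sigma^2\exp\Big(-\Big(\frac{\pi^2}4+o(1)\Big)\frac{HK^2}{T^2}\Big).$$

Part (i) extends the rate $\sigma^2K/T$ to $KH=O(T)$. Part (ii) shows that it extends no further. In case (b) the basis is correct and the signal may be arbitrarily strong, so the failure does not depend on having surplus factors.

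The theorem also gives a sharp consistency threshold. Let $K=\lfloor T^\alpha\rfloor$ with $0<\alpha<1$, and let

$$H\sim u\,\frac TK\log\frac TK .$$

If $u<1/\pi$, then $\mathcal E/\sigma^2\to0$ for every basis and signal. If $u>1/\pi$, then $\mathcal E/\sigma^2\to\infty$ in both cases of part (ii).

In Theorem 1(ii), the penalty is either absent or can be scaled away. The next result treats a penalty that is active.

**Theorem 2.** *Let the filter be constant and the basis be known and equal to $B^{1/4}$. Let the data be pure noise, take $\beta=\sigma$, and use the prescribed weight $\lambda=K/T$. There is an absolute constant $C$ such that, if $K/T\le1/100$ and*

$$\min\{K,\ KH/T\}\ge C\log(T/K),$$

*then $\mathcal E\ge\sigma^2/100$.*

This instance satisfies the hypotheses of Theorem 1 of Paria et al. with row norm $r=\sqrt K$. Without the filter, their bound on it is at most $9\sigma^2K/T$.

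**Theorem 3.** *Let the filter be time-varying, the basis be learned, and the data be pure noise. Suppose that $K(H+1)<T$. Then, for every $\lambda\ge0$,*

$$1-7\eta\le\frac{\inf J}{\sigma^2\,\big(1-K(H+1)/T\big)}\le1+7\eta,
\qquad
\mathcal E\ge\frac{\sigma^2K}{2T}\Big(\frac{KH\sqrt L}{20\,T^{3/2}}\Big)^{H}.$$

Thus, as $L\to\infty$, the embeddings absorb exactly $K(H+1)$ degrees of freedom per leaf. On the same data, the filter-free guarantee decreases like $1/L$ as $\beta\to0$. With the filter, the risk grows at least like $L^{H/2}$.

## 6 Conclusion

In the setting studied here, the $K/T$ guarantee extends to a constant filter in the worst case exactly when $KH=O(T)$. For $K,H=o(T)$, the worst-case penalty beyond that range has exponent $\pi KH/T$. With a free time-varying filter and a learned basis, no regularization weight prevents divergence on pure noise.

We have not analyzed absolute loss, multi-step horizons, finite networks or early stopping, all of which are used in the experiments of Paria et al. Those experiments also have $KH/T$ between about $0.1$ and $1.2$, outside the asymptotic regime of Theorem 1(ii). Our results do not contradict them.

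## A Theory

By rescaling, we take $\sigma=1$. Let $m$ be normalized arc length on the unit circle $\mathbb T$, which we identify with $\omega\in[-\pi,\pi]$. Integrals without a stated domain are taken against $m$. The standard facts we use are collected in Section A.7.

### A.1 Reduction to a Deterministic Problem

Let $\mathbf w$ be the $(T+H)\times L$ matrix of leaf noises. Let $\Pi$ be the orthogonal projection of $\mathbb R^L$ that removes the all-ones vector and the rows of $[\theta_1^*,\dots,\theta_L^*]$. Its rank is at least $L-T$.

By Fact 1 with $u=\sqrt T$, with probability at least $1-2e^{-T/2}$,

$$\|\mathbf w\|_{\rm op}\le\sqrt L+(1+\sqrt2)\sqrt T,\qquad
s_{\min}(\mathbf w\Pi)\ge\sqrt L-(2+\sqrt2)\sqrt T.$$

Also $w_0w_0^\top\preceq\mathbf w\mathbf w^\top/L$. Consequently,

$$(1-7\eta)I\preceq\frac1L\mathbf w\Pi\mathbf w^\top\preceq\frac1L\mathbf w\mathbf w^\top\preceq\frac1L\sum_{n=0}^Lw_nw_n^\top\preceq(1+7\eta)I. \tag{4}$$

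We work on this event from now on.

For a positive semidefinite $W$, write $V(A,W)=\operatorname{tr}(A^\top WA)/T$. Given $B$, let $Q$ be an orthogonal projection of rank $T-K$ with $QB=0$.

**Lemma 1.**

1. *Every parameter value satisfies $J\ge(1-7\eta)V(A,Q)$.*
2. *We have $\inf J\le1+7\eta+\kappa$. In particular, every fit has $J\le1+1.1\kappa$.*
3. *With a learned basis and pure noise, $\inf J\le(1+7\eta)V(A',Q')$ for every admissible filter $A'$ and every orthogonal projection $Q'$ of rank $T-K$. The same holds in case (b) of Theorem 1(ii) with $Q'=Q$.*
4. *With a known basis, pure noise and $\lambda>0$, put $W=(I+BB^\top/(T\lambda))^{-1}$. For every $A$,*
$$(1-7\eta)V(A,W)\le\min_\theta J\le(1+7\eta)V(A,W).$$

*Proof.* For part 1, multiply the matrix of leaf residuals by $Q$ on the left and by $\Pi$ on the right. The result is $QA\mathbf w\Pi$, and (4) applies.

For part 2, use the true basis, the true embeddings and $a=0$. With a known basis the penalty is at most $\lambda\beta^2\le\kappa$. With a learned basis it can be scaled away.

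For part 3, choose a basis spanning $\ker Q'$, fit each embedding by least squares, and scale the penalty away. The residuals are $Q'A'w_n$. In case (b) no scaling is needed, and the signal disappears because a constant filter maps each Fourier mode to a multiple of itself.

For part 4, use the ridge identity

$$z^\top Wz=\min_\vartheta\big(\|z-B\vartheta\|^2+T\lambda\|\vartheta\|^2\big).$$

Dropping the root and centering the leaf residuals and embeddings can only decrease $J$. This gives $LTJ\ge\operatorname{tr}(WA\mathbf w\Pi\mathbf w^\top A^\top)$.

Conversely, let each $\theta_n$ be the ridge solution for $z=Aw_n$. Then $\theta_0$ is the mean of the leaf embeddings, so $\sum_{n\ge1}\|\theta_n-\theta_0\|^2\le\sum_{n\ge1}\|\theta_n\|^2$. Hence $LTJ\le\sum_{n=0}^Lw_n^\top A^\top WAw_n$. Apply (4) to both bounds. ∎

In the cases of part 3, every fit therefore satisfies

$$V(A,Q)\le\frac{(1+\eta)(1+7\eta)}{1-7\eta}V(A',Q')\le(1+20\eta)V(A',Q'). \tag{5}$$

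**Spectral form.** For a constant filter, put $p(z)=1-\sum_ja_jz^j$ and $e_\omega=(e^{it\omega})_{t=1}^T$. Then $AA^\top=\int|p|^2e_\omega e_\omega^*$. Hence

$$V(A,W)=\int f_W|p|^2,\qquad f_W(\omega)=\frac{e_\omega^*We_\omega}T,\qquad \int f_W=\frac{\operatorname{tr}W}T. \tag{6}$$

Moreover, $\|A\|_{\rm op}\le\max_{\mathbb T}|p|$ and $\|A\|_F^2/T=\int|p|^2$.

### A.2 A Rearrangement Inequality

Let $p^\downarrow$ be the nonincreasing rearrangement of $|p|$ on $[0,1]$, so that $p^\downarrow(0)=\max_{\mathbb T}|p|$.

**Lemma 2.** *Let $p$ be a nonzero polynomial of degree at most $H$. For $0<\delta<1$ and $0\le s\le\delta$,*

$$p^\downarrow(s)\le p^\downarrow(\delta)\,e^{HG_\delta(s)},\qquad
G_\delta(s)=\operatorname{arccosh}\frac{\cos(\pi s/2)}{\cos(\pi\delta/2)}.$$

*Proof.* We may assume that $|p|$ is not constant on $\mathbb T$, so its level sets are finite. Normalize so that $p^\downarrow(\delta)=1$.

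Let $E$ be the interior of the closure of $\{z\in\mathbb T:|p(z)|>1\}$, and let $F=\mathbb T\setminus E$. Then $E$ is a finite union of open arcs with disjoint closures, $m(E)=\delta$, and $|p|\le1$ on $F$. Let $I$ be the arc $|\omega|<\pi\delta$.

**Step I: the Green function of an arc.** Put $\gamma=\cos(\pi\delta/2)$. Let $g(z)$ be the logarithm of the larger modulus of the two roots $\zeta$ of

$$\gamma\zeta^2-(1+z)\zeta+\gamma z=0.$$

The roots have equal modulus exactly when $z\in\mathbb T\setminus I$, and both moduli are then $1$. Thus $g$ is continuous on $\mathbb C$, vanishes on $\mathbb T\setminus I$, and is harmonic elsewhere. It equals $\log|z|+O(1)$ at infinity. Substituting $\zeta=z^{1/2}u$ gives $g(e^{i\pi s})=G_\delta(|s|)$ for $|s|\le\delta$.

**Step II: a measure-preserving map.** On the unit disc, define

$$h_E(z)=\int_E\frac{\zeta+z}{\zeta-z}\,dm(\zeta),$$

and define $h_I$ in the same way. Both map into the strip $0<\operatorname{Re}h<1$ and take the value $\delta$ at zero. The map $h_I$ is conformal onto the strip. Set $\psi=h_I^{-1}\circ h_E$.

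The real part of $h_E$ tends to $1$ on $E$ and to $0$ in the interior of $F$. At each endpoint of $E$, the imaginary part tends to either $+\infty$ or $-\infty$. Therefore $\psi$ extends continuously to the closed disc, with $\psi(E)\subset I$ and $\psi(F)\subset\mathbb T\setminus I$.

It follows that $\psi$ is a finite Blaschke product with $\psi(0)=0$. It preserves $m$, because $\int\psi^k=0$ for all $k\ge1$.

**Step III: comparison.** As a rational function, $\psi$ has a pole at infinity. It maps no point of $\mathbb C\setminus F$ into $\mathbb T\setminus I$. Hence

$$U=\log|p|-H\,g\circ\psi$$

is subharmonic on $\mathbb C\setminus F$, with value $-\infty$ at the finite poles of $\psi$. It is bounded above near infinity and has boundary values at most zero on $F$. The maximum principle gives $U\le0$.

On $\mathbb T$, the functions $g\circ\psi$ and $g$ have the same distribution. The rearrangement of $g$ equals $G_\delta$ on $[0,\delta]$, which proves the claim. ∎

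### A.3 A Spectral Gap and a Filter That Exploits It

**Lemma 3.** *Let $0<\epsilon\le1/4$ and $\nu=\lfloor\epsilon^2K/4\rfloor\ge1$. If $|\omega|\le(1-2\epsilon)\pi\kappa$, there is $\vartheta\in\mathbb C^K$ with $\|\vartheta\|\le1$ and*

$$|e^{i\omega t}-(B^\epsilon\vartheta)_t|\le e^{-\nu}\qquad(1\le t\le T).$$

*Proof.* Let $\varphi$ be the indicator of $[1-\epsilon T/4,\ T+\epsilon T/4]$, convolved $\nu$ times with the uniform density on $[-\epsilon T/(4\nu),\ \epsilon T/(4\nu)]$. Then $0\le\varphi\le1$, and $\varphi=1$ on $[1,T]$. Its support has length at most $P$.

Put $\xi_0=\pi\epsilon\kappa$. We have $4\nu/(\epsilon T\xi_0)\le1/\pi<1/e$. So, for $|\xi|\ge\xi_0$,

$$|\widehat\varphi(\xi)|\le\frac2{|\xi|}\Big(\frac{4\nu}{\epsilon T|\xi|}\Big)^\nu\le\frac{2e^{-\nu}\xi_0}{\xi^2}.$$

On an interval of length $P$ containing the support, expand

$$\varphi(x)e^{i\omega x}=\frac1P\sum_{k\in(K-1)/2+\mathbb Z}\widehat\varphi(\omega_k-\omega)\,e^{i\omega_kx}.$$

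The series converges absolutely. By Parseval's identity, its coefficient vector has norm at most one.

Keep the $K$ terms with $|k|\le(K-1)/2$. Every omitted frequency has $|\omega_k|\ge(1-\epsilon)\pi\kappa$, and hence $|\omega_k-\omega|\ge\xi_0$. The absolute values of the omitted terms sum to at most

$$\frac{4e^{-\nu}\xi_0}P\sum_{l\ge0}\Big(\xi_0+\frac{2\pi l}P\Big)^{-2}
\le e^{-\nu}\Big(\frac4{P\xi_0}+\frac2\pi\Big)\le e^{-\nu}.$$

The last step uses $P\xi_0\ge\pi\epsilon K\ge16\pi$. ∎

**Lemma 4.** *For $0<\rho<1$ and $d\ge1$, there is a real polynomial $q_d$ of degree at most $d$ with $q_d(0)=1$ such that*

$$q_d(1)\ge\tfrac12(1+\rho)^d,\qquad \max_{\mathbb T}|q_d|\le(1+\rho)^d,$$

*and, whenever $|\sin(\omega/2)|>\rho$,*

$$|q_d(e^{i\omega})|^2\le(1-\rho^2)^d\Big(1+\frac{\rho^2}{\sin^2(\omega/2)-\rho^2}\Big).$$

*Proof.* Let $q_d(z)$ be the $(2,2)$ entry of $N(z)^d$, where

$$N(z)=\begin{pmatrix}z&\rho\\ \rho z&1\end{pmatrix}.$$

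Its coefficients are nonnegative, $q_d(0)=1$, and $q_d(1)=\frac12((1+\rho)^d+(1-\rho)^d)$. This gives the first claims.

Put $\gamma=\sqrt{1-\rho^2}$ and $S=N(e^{i\omega})/(\gamma e^{i\omega/2})$. If $|\sin(\omega/2)|>\rho$, then $S$ has determinant one and trace $2\cos\phi$, where $\cos\phi=\cos(\omega/2)/\gamma\in(-1,1)$. By the Cayley–Hamilton theorem,

$$(S^d)_{22}=\cos d\phi-i\,\frac{\sin(\omega/2)}{\gamma\sin\phi}\,\sin d\phi .$$

Finally, $\gamma^2\sin^2\phi=\sin^2(\omega/2)-\rho^2$. Taking squared moduli completes the proof. ∎

### A.4 Proof of Theorem 1 - Sharp Bounds for Constant Filters

Consider any parameter value with $J\le1+1.1\kappa$. This includes every fit. Write

$$f=f_Q,\qquad v=\int f|p|^2,\qquad M=\max_{\mathbb T}|p|\ge1.$$

Then $0\le f\le1$ and $\int(1-f)=\kappa$. Lemma 1 and (6) give $v\le1+2\kappa$.

**Step I: two consequences of Jensen's inequality.** Since $p(0)=1$, we have $\int\log|p|^2\ge0$. The weight $1-f$ lies in $[0,1]$ and has mass $\kappa$. Therefore

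$$-\int f\log|p|^2\le\int(1-f)\log|p|^2\le2\int_0^\kappa\log p^\downarrow(s)\,ds\le2\kappa\log M. \tag{7}$$

Concavity of the logarithm then gives

$$(1-\kappa)\log\frac{1-\kappa}v\le2\int_0^\kappa\log p^\downarrow(s)\,ds. \tag{8}$$

Combining (7) with $(x-1)^2\le x^2-1-\log x^2$ gives

$$\int f(|p|-1)^2\le\kappa(3+2\log M). \tag{9}$$

**Step II: bounding the filter.** Put $\delta=\kappa+\kappa/(1+\tau)\le1/2$. The set where $|p|\ge p^\downarrow(\delta)$ has measure at least $\delta$, so its $f$-mass is at least $\delta-\kappa$. By (9),

$$p^\downarrow(\delta)\le1+\sqrt{(1+\tau)(3+2\log M)}. \tag{10}$$

Since $H(\delta-\kappa)\le1$,

$$HG_\delta(0)=H\int_0^{\pi\delta/2}\sec x\,dx\le H\tan\frac{\pi\kappa}2+\frac\pi{\sqrt2}\le2\tau+3.$$

Lemma 2 at $s=0$ and (10) now imply

$$\log M\le2\tau+3+\sqrt{(1+\tau)(3+2\log M)}.$$

Hence $\log M\le C(1+\tau)$. Substituting this into (10) and applying Lemma 2 again yields

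$$p^\downarrow(\delta)\le C(1+\tau),\qquad M\le C(1+\tau)\,e^{H\tan(\pi\kappa/2)}. \tag{11}$$

By (8), $v$ is then bounded away from zero for fixed $T,K,H$. In particular, $\inf J>0$.

**Step III: proof of part (i).** The first term of (3) satisfies

$$\int|p|^2-1\le v-1+\kappa M^2\le3\kappa M^2.$$

For the second term, put $\Delta^2=\|D\|_F^2/(LT)$. The matrix of leaf residuals is $D+A\mathbf w$, and $D$ has rank at most $2K$. By (4), $\|A\mathbf w\|_F^2\ge(1-\kappa)LT$ and

$$|\langle D,A\mathbf w\rangle|\le\sqrt{2K}\,\|D\|_F\,\|A\mathbf w\|_{\rm op}\le2\Delta M\sqrt\kappa\,LT.$$

Expanding $\|D+A\mathbf w\|_F^2\le(1+2\kappa)LT$ gives $\Delta^2\le3\kappa+4\Delta M\sqrt\kappa$. Thus $\Delta\le5M\sqrt\kappa$ and $\mathcal E\le28\kappa M^2$. Together with (11), this proves part (i).

**Step IV: a competitor with small training loss.** Now assume the hypotheses of part (ii). In both cases take $\epsilon=\max\{(H/T)^{1/4},\tau^{-1/2}\}$, which tends to zero. Let $Q'$ be the projection off the span of $B^\epsilon$ on the training times.

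The integer $\nu$ of Lemma 3 satisfies $\nu/\tau\to\infty$, because $\epsilon^2K/\tau\ge\sqrt{T/H}$. By that lemma,

$$f_{Q'}(\omega)\le e^{-2\nu}\qquad\text{for }|\omega|\le(1-2\epsilon)\pi\kappa.$$

Put $\omega_*=(1-3\epsilon)\pi\kappa$ and $\rho=\sin(\omega_*/2)$. Let $A'$ be the filter with polynomial $q_H$ from Lemma 4. For $\omega_*\le\omega\le\pi$,

$$\sin^2\frac\omega2-\rho^2=\sin\frac{\omega-\omega_*}2\,\sin\frac{\omega+\omega_*}2\ge\frac{(\omega-\omega_*)^2}{\pi^2}.$$

Consequently,

$$\int_{|\omega|\ge\omega_*+\epsilon\pi\kappa}\frac{\rho^2}{\sin^2(\omega/2)-\rho^2}\,dm\le\frac{\rho^2}{\epsilon\kappa}\le\frac{3\kappa}\epsilon .$$

Splitting the circle at $|\omega|=\omega_*+\epsilon\pi\kappa=(1-2\epsilon)\pi\kappa$, we obtain

$$V(A',Q')\le(1-\rho^2)^H\Big(1+\frac{3\kappa}\epsilon\Big)+\kappa e^{-2\nu}(1+\rho)^{2H}.$$

We have $H\log\frac{1+\rho}{1-\rho}=O(\tau)=o(\nu)$. So the last term is eventually at most $\kappa(1-\rho^2)^H$. Since $1/\epsilon\le\sqrt\tau$,

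$$\log V(A',Q')\le-H\rho^2+\frac{4\kappa}\epsilon=-\Big(\frac{\pi^2}4-o(1)\Big)\tau\kappa. \tag{12}$$

By (5) and $20\eta\le\kappa$, every fit satisfies

$$\log(1/v)\ge\Big(\frac{\pi^2}4-o(1)\Big)\tau\kappa. \tag{13}$$

**Step V: small training loss forces a large filter.** Here $\kappa\to0$ and $\delta/\kappa\to1$. Taylor expansion gives, uniformly for $0\le x\le1$,

$$G_\delta(\kappa x)=\frac{\pi\kappa}2\big(\sqrt{1-x^2}+o(1)\big).$$

Put $\mu=2\log M/(\pi\tau)$. Lemma 2, (11) and $p^\downarrow\le M$ imply

$$\log p^\downarrow(\kappa x)\le\frac{\pi\tau}2\Big(\min\{\mu,\sqrt{1-x^2}\}+o(1)\Big).$$

Insert this into (8) and compare with (13):

$$\frac{\pi^2}4-o(1)\le\frac{\log(1/v)}{\tau\kappa}\le\pi\int_0^1\min\{\mu,\sqrt{1-x^2}\}\,dx+o(1). \tag{14}$$

The integral equals $\pi/4$ for $\mu\ge1$. For $0\le\mu<1$ it is strictly smaller, and it is increasing in $\mu$. Hence $\mu\ge1-o(1)$, uniformly over fits.

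By Cauchy–Schwarz and $H=\tau/\kappa$,

$$\mathcal E\ge\sum_ja_j^2\ge\frac{(M-1)^2}H\ge\kappa\,e^{(\pi-o(1))\tau}.$$

Part (i) supplies the matching upper bound.

Finally, (14) gives $\log(1/v)=(\pi^2/4+o(1))\tau\kappa$. By Lemma 1,

$$(1-7\eta)v\le J\le(1+\eta)(1+7\eta)V(A',Q').$$

With (12), this proves the formula for $J$. ∎

### A.5 Proof of Theorem 2 - The Prescribed Regularization Weight

Let $W$ be as in Lemma 1(4), with $\lambda=\kappa$, and put $f=f_W$. Let $\bar p$ minimize $\int f|p|^2$ over real polynomials of degree at most $H$ with $p(0)=1$. Write $\bar v$ for the minimum.

**Step I: properties of the weight.** The matrix $I-W$ has rank at most $K$, and $\|B\|_{\rm op}^2\le2T$. Hence

$$\kappa/3\le f\le1,\qquad \int(1-f)\le\kappa.$$

On $[\kappa/3,1]$, concavity gives $\log x\ge-2(1-x)\log(3/\kappa)$. By Jensen's inequality and $\int\log|\bar p|^2\ge0$,

$$1\ge\bar v\ge\exp\int\log f\ge e^{-2\kappa\log(3/\kappa)}\ge\tfrac12 .$$

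In particular, $\inf J>0$.

Apply Lemma 3 with $\epsilon=1/4$ in the ridge identity. Since $K\ge C\log(1/\kappa)$,

$$f(\omega)\le e^{-2\nu}+\lambda\le2\kappa\qquad\text{for }|\omega|\le\pi\kappa/2. \tag{15}$$

**Step II: a window inside the gap.** Apply Lemma 4 with $\rho=\sin(\pi\kappa/16)\ge\kappa/8$ and $d=\lceil C_1\kappa^{-1}\log(1/\kappa)\rceil$, where $C_1$ is a large absolute constant. Our hypothesis ensures that $d\le H$.

For $|\omega|\ge\pi\kappa/4$ we have $\sin^2(\omega/2)\ge2\rho^2$, and hence $|q_d|^2\le2$. On the other hand,

$$\int|q_d|^2\ge\frac{q_d(1)^2}{d+1}\ge\frac{(1+\rho)^{2d}}{4(d+1)}.$$

For $C_1$ large enough, the probability density $|q_d|^2/\int|q_d|^2$ therefore has mass at most $\kappa$ outside $|\omega|\le\pi\kappa/4$.

Let $R$ be the average of its translates by $\omega_0\in[-\pi\kappa/4,\pi\kappa/4]$. Then $R$ is a trigonometric polynomial of degree at most $H$. Using (15), we have

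$$0\le R\le4/\kappa,\qquad \int R=1,\qquad \int Rf\le3\kappa.$$

**Step III: the minimizer is large on the window.** By Fact 2, $\int R/|\bar p|^2\le3\kappa/\bar v\le6\kappa$. Cauchy–Schwarz then gives $\int R|\bar p|^2\ge1/(6\kappa)$. The triangle inequality in $L^2(R\,dm)$ yields

$$\|\bar p-1\|_{L^2(m)}\ge\frac{\sqrt\kappa}2\Big(\frac1{\sqrt{6\kappa}}-1\Big)\ge0.15.$$

By Lemma 1(4), every fit has $\int f|p|^2\le(1+20\eta)\bar v$. The normal equations for $\bar p$ give

$$\int f|p-\bar p|^2=\int f|p|^2-\bar v\le20\eta.$$

Thus $\|p-\bar p\|_{L^2(m)}^2\le60\eta/\kappa\le0.002$. It follows that $\mathcal E\ge\|p-1\|_{L^2(m)}^2\ge1/100$. ∎

### A.6 Proof of Theorem 3 - Time-Varying Filters

Put $h=H+1$.

**Step I: a trace inequality.** We claim that for every filter $A$, every orthogonal projection $Q$ of rank $T-K$, and every $0<s\le1$,

$$\|QA\|_F^2+s^h\|(I-Q)A\|_F^2\ge T-hK+hKs. \tag{16}$$

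Delete the $H$ presample columns of $A$, which can only decrease the left side. The remaining matrix $A_1$ is unit lower triangular. Put

$$\Gamma=A_1^\top\big(Q+s^h(I-Q)\big)A_1.$$

Then $\det\Gamma=s^{hK}$, and it suffices to bound $\operatorname{tr}\Gamma$.

Partition the indices by their residue modulo $h$. Let $A_{(c)}$ consist of the columns of $A_1$ in class $c$. Its rows in the same class form an identity matrix, so $A_{(c)}^\top A_{(c)}\succeq I$. The corresponding diagonal block of $\Gamma$ is

$$A_{(c)}^\top A_{(c)}-(1-s^h)\,A_{(c)}^\top(I-Q)A_{(c)}.$$

The subtracted matrix has rank at most $K$, so this block has at most $K$ eigenvalues below one.

List the eigenvalues of all the diagonal blocks as $g_1\le\dots\le g_T$. Then $g_i\ge1$ for $i>hK$, and Fact 3 gives $\prod_ig_i\ge s^{hK}$. Now use

$$g_i\ge s+s\log(g_i/s)\quad(i\le hK),\qquad g_i\ge1+s\log g_i\quad(i>hK).$$

Summing these inequalities proves (16).

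**Step II: the optimal training loss.** Letting $s\to0$ in (16) gives $V(A,Q)\ge1-hK/T$.

To approach equality, take $K$ disjoint blocks of $h$ consecutive training times. Within each block, set $A_{t,u}=x^{t-u}$ for $u\le t$. Set all other filter coefficients to zero. Each such block of $A$ differs from the rank-one matrix $(x^{t-u})$ only above the diagonal, by entries of size at most $1/x$.

Let $Q$ remove the $K$ vectors $(x^t)$ supported on the blocks. Then

$$\|QA\|_F^2\le T-hK+Kh^2x^{-2}.$$

Letting $x\to\infty$ shows that $\inf V=1-hK/T$. Parts 1 and 3 of Lemma 1 now give the first assertion.

**Step III: the risk.** By (5), every fit satisfies $\|QA\|_F^2\le T-hK+20\eta T$. Take

$$s=\frac{20\eta T}{HK}\le\frac1{5H}.$$

Then (16) gives

$$s^h\|(I-Q)A\|_F^2\ge hKs-HKs=Ks.$$

Hence $\|A\|_F^2\ge T-hK+Ks^{-H}$. Since $s^{-H}\ge5H\ge2h$, equation (3) yields

$$\mathcal E\ge\kappa(s^{-H}-h)\ge\frac\kappa2\,s^{-H}.$$

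Substituting $\eta=\sqrt{T/L}$ completes the proof. ∎

### A.7 Review of Standard Facts

**Fact 1** (Davidson & Szarek, 2001, Theorem II.13). Let $X$ be an $n\times N$ matrix of independent standard Gaussians, with $n\le N$. For $u>0$, each of the events

$$s_{\max}(X)>\sqrt N+\sqrt n+u,\qquad s_{\min}(X)<\sqrt N-\sqrt n-u$$

has probability at most $e^{-u^2/2}$.

**Fact 2** (Bernstein–Szegő approximation; Simon, 2005, Section 1.7). Let $f$ be a positive, even, continuous weight on $\mathbb T$. Let $\bar p$ minimize $\int f|p|^2$ over real polynomials of degree at most $H$ with $p(0)=1$, and let $\bar v$ be the minimum. Then $\bar p$ has no zeros in the closed unit disc, and

$$\int Rf=\bar v\int\frac R{|\bar p|^2}$$

for every trigonometric polynomial $R$ of degree at most $H$. Equivalently, a Yule–Walker fit of order $H$ reproduces the autocovariances up to lag $H$.

**Fact 3** (Fischer's inequality). For any partition of the indices, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.
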